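# THE ENVELOPE OF THE DISTRIBUTION-FREE NORMS FOR CLASSICAL EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Call a seminorm on functions on $[0,1]$ distribution-free if it vanishes on constants, is lower semicontinuous for pointwise convergence and is not increased by nondecreasing changes of variable. The $p$-variation seminorms are examples. It is shown that every such seminorm satisfies
$$\|g\|\le C\,E\|W\|\,\Big(\iint |g(s)-g(t)|^4|s-t|^{-3}\,ds\,dt\Big)^{1/4}$$
for continuous $g$, where $W$ is Brownian motion and $C$ is absolute. Each distribution-free seminorm with $E\|W\|\le1$ is bounded in mean on the uniform empirical processes $\alpha_n$, but the supremum of all of them at $\alpha_n$ has exact order $(\log n)^{1/4}$. Hence none is strongest among those which are finite on Brownian paths. Dually, for two independent samples of size $n$ obtained by quantile transformation, the remainder of the Wilcoxon functional $\int F\,dG$, maximized over all $F$ and $G$, has mean of exact order $n^{-1}(\log n)^{3/4}$.

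*AMS 2020 subject classifications.* Primary 60F17, 62G30; secondary 60G15, 60G17.

*Key words and phrases.* Brownian bridge, $p$-variation, change of time, generic chaining, Wilcoxon statistic.

**1. Introduction.** Let $\alpha_n$ be the empirical process of $n$ independent uniform variables on $[0,1]$. Let $W$ be a Brownian motion on $[0,1]$ and $B(t):=W(t)-tW(1)$. For a sample from any distribution function (d.f.) $F$, the process $\sqrt n(F_n-F)$ can be realized as $\alpha_n\circ F$. So an estimate for $\alpha_n$ holds for all $F$ at once, provided that monotone substitutions do not increase the norm used.

The $p$-variation seminorm $\|g\|_{(p)}:=\sup(\sum|g(t_i)-g(t_{i-1})|^p)^{1/p}$, where the supremum is over increasing finite sequences, has this property. Dudley [4] proved that Donsker's theorem holds in it for $p>2$. Huang and Dudley [9] found the speed: there are Brownian bridges $B_n$ with

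$$E\|\alpha_n-B_n\|_{(p)}\le C(p)\,n^{1/p-1/2},\qquad 2<p<\infty. \tag{1.1}$$

The purpose of leaving the supremum norm is that a stronger norm makes more statistical functionals Fréchet differentiable [4, 5]. One would therefore like to know how far this can go, and whether there is a strongest norm with the same invariance in which $\alpha_n$ stays bounded.

Within particular scales the limit is known. The 2-variation of $\alpha_n$, and of normalized random walks, is of order $\log\log n$ (Qian [16], Lewko and Lewko [14]). Among $\Phi$-variations the borderline for Brownian paths is Taylor's function $x^2/\log\log(1/x)$ [21]. For small spaces of Besov type, which lack the invariance, see Ciesielski [2], Kempka, Schneider and Vybíral [10] and Mies [15]. Here we treat the whole class of invariant seminorms defined next.

For a finite real sequence $a=(a_1,\dots,a_m)$, a nonempty set $A$ of such sequences, and a real function $g$ on an interval, let

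$$\|g\|_a:=\sup_{t_0\le\cdots\le t_m}\Big|\sum_{i=1}^m a_i\big(g(t_i)-g(t_{i-1})\big)\Big|,\qquad \|g\|_A:=\sup_{a\in A}\|g\|_a\le\infty. \tag{1.2}$$

We call $\|\cdot\|_A$ a *distribution-free seminorm*. Let $\mathcal M$ be the set of nondecreasing maps of $[0,1]$ into itself. On $[0,1]$, (1.2) gives exactly the $[0,\infty]$-valued seminorms which vanish on constants, are lower semicontinuous in the topology of pointwise convergence, and satisfy $\|g\circ\phi\|\le\|g\|$ for $\phi\in\mathcal M$ (see Section 2).

Let $w(A):=E\|W\|_A$, and call the seminorm *admissible* if $w(A)<\infty$. This is equivalent to $\|W\|_A<\infty$ a.s., and also to $\sup_nE\|\alpha_n\|_A<\infty$. The *envelope* of the admissible seminorms is

$$\|g\|_*:=\sup\{\|g\|_A:\ w(A)\le1\}=\sup\{\|g\|_a:\ w(\{a\})\le1\}.$$

It is itself distribution-free. Without the invariance, the same supremum would be a multiple of the Cameron–Martin norm $\|g'\|_2$. Our first result says that with the invariance, half a derivative is enough. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

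THEOREM 1. *For every continuous function $g$ on $[0,1]$,*

$$\|g\|_*\le C\,S(g),\qquad\text{where}\quad S(g):=\Big(\int_0^1\!\!\int_0^1\frac{|g(s)-g(t)|^4}{|s-t|^3}\,ds\,dt\Big)^{1/4}. \tag{1.3}$$

For Brownian paths the integral in (1.3) diverges logarithmically. The envelope has the same divergence, and this answers the question above.

THEOREM 2. *For all $n\ge2$,*

$$c(\log n)^{1/4}\le E\|\alpha_n\|_*\le C(\log n)^{1/4},\qquad \operatorname{Var}\|\alpha_n\|_*\le C. \tag{1.4}$$

*For almost every Brownian path $g$ there is an admissible seminorm, depending on $g$, such that $\|g\|_A=\infty$ and yet $E\|\alpha_n-B_n\|_A\to0$. Consequently there is no smallest space among the spaces $\{g:\|g\|_A<\infty\}$ with $\|\cdot\|_A$ admissible.*

The same method gives the exact uniform remainder for the Wilcoxon operator $(F,G)\mapsto\int F\,dG$. Let $\beta_n$ be an independent copy of $\alpha_n$, and write $F_n-F=n^{-1/2}\alpha_n\circ F$ and $G_n-G=n^{-1/2}\beta_n\circ G$. After its constant and linear terms are removed from $\int F_n\,dG_n$, there remains

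$$\int(F_n-F)\,d(G_n-G)=\frac1n\int_0^1\alpha_n\circ\phi\;d\beta_n,\qquad \phi=F\circ G^{-1}.$$

This is $O_P(1/n)$ for fixed $F$ and $G$. Young's inequality and the bounds of [16] for $p<2$ give $O_P(n^{\varepsilon-1})$ uniformly in $F$ and $G$.

THEOREM 3. *Let $R_n:=\sup_{\phi\in\mathcal M}|\int_0^1\alpha_n\circ\phi\,d\beta_n|$. For all $n\ge2$,*

$$c(\log n)^{3/4}\le ER_n\le C(\log n)^{3/4}.$$

Finally we give two integral tests. For a continuous $f$ on $[0,1]$ with $f(0)=f(1)=0$, let $A$ consist of all sequences $(f(x_1),\dots,f(x_m))$ with $x_1\le\dots\le x_m$. We then write $\|\cdot\|_f$ and $w(f)$ for $\|\cdot\|_A$ and $w(A)$. Thus $\|\alpha_n\|_f$ is the supremum of the empirical process over all functions $f\circ\phi$ having the shape of $f$. Deterministic norms of this kind were studied by Frosini and Landi [7].

THEOREM 4. *Let $\omega>0$ on $(0,1]$, with $b(t):=\omega(t)/\sqrt t$ nondecreasing and $\omega(t)/t^{3/4}$ nonincreasing. Let $H_\omega$ be the space of functions on $[0,1]$ which vanish at $0$ and $1$ and have modulus of continuity $O(\omega)$.*

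(a) *Every admissible seminorm is finite on all of $H_\omega$ if and only if $\int_0^1b(t)^4\,dt/t<\infty$.*

(b) *The seminorm $\|\cdot\|_f$ is admissible for every $f\in H_\omega$ if and only if $\int_0^1b(t)^{4/3}\,dt/t<\infty$. In that case $E\|\alpha_n-B_n\|_f\to0$ for every $f\in H_\omega$.*

In (b), the usual entropy integral would require $\int b(t)\,dt/t<\infty$. Part (a) shows that an admissible seminorm can be infinite at a Hölder function of order $1/2$, although Brownian paths are not Hölder of that order.

If $\|g\|_{(p)}=1$, then $g=h\circ\phi$ with $\phi\in\mathcal M$ and $|h(s)-h(t)|\le|s-t|^{1/p}$. So (1.3) gives

$$\|g\|_*\le C(2-p)^{-1/4}\|g\|_{(p)},\qquad1\le p<2.$$

Thus $p$-variation is admissible for $p>2$, dominates every admissible seminorm for $p<2$, and has neither property for $p=2$. We do not obtain a two-sided formula for $\|g\|_*$ valid for every $g$.

The exponent $3/4$ is that of Shor [17] and Leighton and Shor [13] for matchings and lower layers in the plane. As in their work, a change of slope $\delta$ at one scale gains $\sqrt\delta$ and costs $\delta^2$. Our chaining follows Talagrand's proof [19] of their upper bound. The planar lower bounds use independent noise in disjoint regions. Here the noise has only one parameter, and the main new step is the construction in Section 3, which represents a given function exactly as the mean of a time-changed subgaussian process. Discarding cells where the slope has drifted is an idea from [1]. Multiscale random homeomorphisms were used for another purpose in [11].

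Section 2 has preliminaries, and Sections 3 and 4 prove Theorem 1. Section 5 gives a bound for $w(f)$ dual to (1.3). In Section 6 each of the two bounds shows that the other is sharp. Section 7 completes the proof of Theorem 3.

**2. Distribution-free seminorms.** Take a seminorm with the three properties listed after (1.2). By the Hahn–Banach theorem it is the supremum of the finite linear combinations of evaluations which it dominates. These annihilate constants, so they have the form $\sum a_i(g(s_i)-g(s_{i-1}))$ with $s_0<\dots<s_m$. An element of $\mathcal M$ carries the $s_i$ to any prescribed $t_0\le\dots\le t_m$, which gives (1.2). The converse is clear.

For right-continuous paths, (1.2) may be restricted to rational $t_i$ and a countable dense subset of $A$. Likewise $R_n$ may be restricted a.s. to step functions with rational data. So these quantities are measurable. We use symmetrization, Gaussian concentration and the integrability of Gaussian seminorms as in [12]. In particular, if $\|W\|_A<\infty$ with positive probability, then $w(A)<\infty$.

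Let $X$ be the polygonal interpolation of a Brownian motion at the points $k/n$, $0\le k\le n$. Since $E(X(s)-X(t))^2\le\min(|s-t|,n|s-t|^2)$,

$$ES(X)^4\le C\log n,\qquad n\ge2. \tag{2.1}$$

LEMMA 1. *For every $A$,*

$$E\|B\|_A\le w(A)\le CE\|B\|_A,\qquad E\|B\|_A\le\sup_nE\|\alpha_n\|_A\le6w(A),$$

*and $E\|\alpha_n\|_A\le CE\|X\|_A$. Also $\|g\|_*\le C\|g\|_{(1)}$ for every $g$.*

PROOF. Let $e(t):=t$, and let $\phi(t)$ be the first time $B$ reaches $t\max B$. Then $B\circ\phi=(\max B)e$, so $\|e\|_A\le CE\|B\|_A$. As $W=B+W(1)e$ with independent centered summands, the first pair of inequalities follows. So does the last assertion, by the Jordan decomposition, since a bounded nondecreasing function is an affine image of some $e\circ\phi$. Convergence of finite-dimensional laws and Fatou's lemma give $E\|B\|_A\le\sup_nE\|\alpha_n\|_A$.

By symmetrization and ordering of the sample, $E\|\alpha_n\|_A\le2E\|\Sigma\|_A$, where $\Sigma$ is a simple random walk with $n$ steps $\pm n^{-1/2}$, viewed as a step function. Replacing the signs by normal variables bounds this by $CE\|X\|_A$.

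We can also write $\Sigma_k=W(T_k)$, with $W$ continued to $[0,\infty)$ and $T_k$ the successive times at which it has moved by $n^{-1/2}$. Then $T_n$ is independent of $\Sigma$ and has mean 1. Restricting to $\{T_n\le2\}$ gives $\frac12E\|\Sigma\|_A\le\sqrt2\,w(A)$. □

We will use Talagrand's comparison theorem ([18]; [20], Chapter 2). It says that if $H\subset L^2$ and a separable process satisfies $E\exp(s(Z_h-Z_{h'}))\le\exp(s^2\|h-h'\|_2^2/2)$ for all real $s$ and all $h,h'\in H$, then $E\sup_HZ_h\le CE\sup_H\int h\,dW$.

LEMMA 2. *Let $Y$ be a random $C^1$ function on $\mathbb R$ vanishing outside a fixed interval of length $\ell$, such that*

$$E\exp\Big(\int hY'\Big)\le\exp(K^2\|h\|_2^2/2),\qquad h\in L^2. \tag{2.2}$$

*Let $\tau$ be a random nondecreasing function, which may depend on $Y$ in any way, and let $g(x):=EY(\tau(x))$. Then $\|g\|_*\le CK\sqrt\ell$.*

PROOF. For each $a$ we have $\|g\|_a\le E\|Y\circ\tau\|_a\le E\|Y\|_a$. Apply the comparison theorem to the functions $\pm\sum a_i1_{(t_{i-1},t_i]}$ on the given interval. With Brownian scaling it gives $E\|Y\|_a\le CK\sqrt\ell\,w(\{a\})$. □

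**3. A random change of time.** Fix a smooth $\eta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to 1 on $[1/5,4/5]$. For $j\ge0$ and $m\in\mathbb Z$, let $\varepsilon_{jm}$ be symmetric signs and let $\zeta_j$ be uniform on $[0,1]$, all independent. Put

$$\Xi_j(s):=\sum_m\varepsilon_{jm}\,\eta(s-m-\zeta_j),\qquad \xi:=\sum_{i\ge1}2^{-i}\,\Xi_i(0).$$

The law of $\Xi_j(s)$ is symmetric and depends on neither $j$ nor $s$, and $|\xi|\le1$. Define deterministic convolution operators by

$$D_jh(x):=E\big[h(x+2^{-j}(\xi+1))-h(x+2^{-j}(\xi-1))\big]. \tag{3.1}$$

Let $I_{jk}$ and $I^*_{jk}$ be the closed intervals with center $k2^{-j}$ and radii $2^{-j}$ and $4\cdot2^{-j}$. A *bump of size* $z_{jk}$ is a $C^2$ function $\theta_{jk}$ supported in $I_{jk}$ with

$$|\theta_{jk}^{(r)}|\le z_{jk}\,2^{j(r-1/2)},\qquad r=0,1,2. \tag{3.2}$$

Note that $D_j\theta_{jk}$ is supported in $I_{jk}^*$.

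LEMMA 3. *Let $\theta_{jk}$ be bumps of sizes $z_{jk}$, for $(j,k)$ in a finite set $\mathcal V$, and let $\Omega:=\bigcup_{\mathcal V}I^*_{jk}$. If*

$$\sum_{\mathcal V}z_{jk}^4\,1_{I^*_{jk}}\le K^4\quad\text{on }\mathbb R, \tag{3.3}$$

*then $g:=\sum_{\mathcal V}D_j\theta_{jk}$ satisfies $\|g\|_*\le CK|\Omega|^{1/2}$.*

PROOF. By homogeneity we can take $K$ to be a sufficiently small absolute constant. Set $\theta_{jk}=0$ and $z_{jk}=0$ off $\mathcal V$. Suppose first that $\Omega$ is an interval, and let $j_0$ be the least level $j$ occurring in $\mathcal V$. We will construct a pair $(Y,\tau)$ for Lemma 2.

*Step 1: the change of time.* Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For $j\ge j_0$ let

$$\lambda_j(x):=2^j\sum_kz_{jk}^2\,\chi(2^jx-k),\qquad\Lambda_j(x):=\int_{-\infty}^x\lambda_j,\qquad\sigma_j(x):=x+2^{-j}\,\Xi_j(\Lambda_j(x)).$$

Roughly, $\sigma_j$ spends one random sign on each run of bumps whose squared sizes add up to a constant. Since $z_{jk}\le K$ and $K$ is small,

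$$\lambda_j\le2^j/5,\qquad|\lambda_j'|\le C4^j,\qquad\tfrac12\le\sigma_j'\le\tfrac32,\qquad|\sigma_j''|\le C2^j. \tag{3.4}$$

The $\sigma_j$ are independent increasing diffeomorphisms, and for large $j$ they are translations by at most $2^{-j}$. So we can define

$$\tau_j:=\sigma_{j_0}\circ\cdots\circ\sigma_{j-1},\qquad\nu_j:=\sigma_{j+1}\circ\sigma_{j+2}\circ\cdots,\qquad\tau:=\tau_j\circ\sigma_j\circ\nu_j,$$

where $\tau_{j_0}$ is the identity and $\tau$ does not depend on $j$. In computing $\nu_j(x)$, each $\sigma_i$ is applied at a point independent of $\Xi_i$. The successive displacements are therefore independent, and

$$\nu_j(x)\text{ has the law of }x+2^{-j}\xi. \tag{3.5}$$

*Step 2: its distortion.* For fixed $y$ we have $\tau_j'(y)=\prod_{j_0\le i<j}\sigma_i'(y_i)$, where $y_i:=\sigma_{i+1}\circ\dots\circ\sigma_{j-1}(y)$ is within $2^{-i}$ of $y$. Given $\sigma_{i+1},\sigma_{i+2},\dots$, the variable $\sigma_i'(y_i)-1$ has mean 0 and absolute value at most

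$$s_i:=\|\eta'\|_\infty\sum_{l:\,|2^iy-l|\le3}z_{il}^2.$$

By (3.3), $\sum_is_i^2\le7\|\eta'\|_\infty^2K^4$. Hence $E\tau_j'(y)=1$, and $E\tau_j'(y)^2\le\prod(1+s_i^2)\le9/8$ for $K$ small. By Chebyshev's inequality the event

$$E_{jk}:=\{|\tau_j'(k2^{-j})-1|\le1/2\}$$

has probability at least $1/2$. The chain rule and (3.4) give

$$|(\log\tau_j')'|\le C\sum_{i<j}2^i(3/2)^{j-i}\le C2^j.$$

So on $E_{jk}$,

$$c\le\tau_j'\le C\quad\text{and}\quad|\tau_j''|\le C2^j\qquad\text{throughout }I_{jk}. \tag{3.6}$$

*Step 3: the process and its mean.* Fix a smooth $\kappa\ge0$ supported in $[2/5,3/5]$ with $\int\kappa=2$. Let

$$\Theta_j:=\sum_k\frac{1_{E_{jk}}}{P(E_{jk})}\,\theta_{jk},\qquad\Psi_{jm}:=\kappa(\Lambda_j-m-\zeta_j)\,\Theta_j,\qquad Y:=\sum_{j,m}\varepsilon_{jm}\,\Psi_{jm}\circ\tau_j^{-1}.$$

Only a fixed finite set of pairs $(j,m)$ contributes. We claim that for all $y$,

$$\Psi_{jm}(\sigma_j(y))=\Psi_{jm}(y+2^{-j}\varepsilon_{jm}). \tag{3.7}$$

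Both arguments are within $2^{-j}$ of $y$, so by (3.4) the values of $\Lambda_j$ there are within $1/5$ of $\Lambda_j(y)$. If either side of (3.7) is nonzero, it follows that $\Lambda_j(y)-m-\zeta_j\in[1/5,4/5]$. Then $\Xi_j(\Lambda_j(y))=\varepsilon_{jm}$ and the two arguments coincide. This proves (3.7).

Now $\Theta_j$, $\zeta_j$, $(\varepsilon_{jm})_m$ and $\nu_j$ are independent. Also $E\Theta_j=\theta_j:=\sum_k\theta_{jk}$, and $\sum_mE\kappa(s-m-\zeta_j)=2$ for every $s$. So (3.7) gives

$$E\sum_m\varepsilon_{jm}\Psi_{jm}(\sigma_j(y))=\theta_j(y+2^{-j})-\theta_j(y-2^{-j}).$$

Substitute $y=\nu_j(x)$, use (3.5) and sum over $j$. The result is

$$EY(\tau(x))=\sum_jD_j\theta_j(x)=g(x). \tag{3.8}$$

*Step 4: the bound (2.2).* Fix an outcome and real numbers $c_{jm}$. Put

$$H_j:=\sum_mc_{jm}\Psi_{jm}\circ\tau_j^{-1},\qquad c_j:=\Big(\sum_mc_{jm}^2\Big)^{1/2}.$$

By (3.2) and (3.4), $|\Psi_{jm}^{(r)}|^2\le C4^{j(r-1)}\lambda_j$ for $r=0,1,2$. For fixed $j$ the $\Psi_{jm}$ are supported in the disjoint sets $\{0<\Lambda_j-m-\zeta_j<1\}$, and the integral of $\lambda_j$ over each of these is at most 1. Since (3.6) holds on the support of $\Theta_j$, the chain rule and a change of variables give

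$$\|H_j\|_2\le C2^{-j}c_j,\qquad\|H_j''\|_2\le C2^jc_j.$$

So $|\int H_i'H_j'|=|\int H_i''H_j|\le C2^{i-j}c_ic_j$ for $i\le j$, and therefore $\|\sum_jH_j'\|_2^2\le C\sum c_{jm}^2$. By duality, for each $h\in L^2$ the numbers $d_{jm}:=\int h\,(\Psi_{jm}\circ\tau_j^{-1})'$ satisfy

$$\sum d_{jm}^2\le C\|h\|_2^2$$

at every outcome.

Given all the $\zeta_i$, the number $d_{jm}$ depends only on signs of levels less than $j$. Integrating out the levels from the last to the first, and using $\cosh d\le e^{d^2/2}$, we get

$$E\exp\sum(\varepsilon_{jm}d_{jm}-d_{jm}^2/2)\le1.$$

Since $\int hY'=\sum\varepsilon_{jm}d_{jm}$, (2.2) holds with an absolute constant.

*Step 5: conclusion.* The maps $\tau_j$ and $\tau$ move points by at most $2^{1-j_0}\le|\Omega|/4$. So the interval $\Omega'$ concentric with $\Omega$ and twice as long contains $\tau(\Omega)$ and the support of $Y$. Lemma 2 and (3.8) finish the case of an interval.

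In general, make the construction independently for each component $Q$ of $\Omega$. Translate the argument of each $Y$ and the values of the corresponding $\tau$ so that the doubled intervals $Q'$ lie end to end in their original order. Let $Y$ be the sum of the translated processes. Let $\tau$ be the translated map on each $Q$, and on each complementary interval let it be constant, equal to the appropriate endpoint of the $Q'$. Then $\tau$ is nondecreasing, (3.8) still holds, and (2.2) holds by independence. Lemma 2 applies with $\ell=2|\Omega|$. □

**4. Decomposition into bumps.** We first replace the pointwise condition (3.3) by its integral. The argument is of the type used for tent spaces in [3].

LEMMA 4. *Let $\theta_{jk}$ be finitely many bumps, with $-3\le k\le2^j+3$. Then*

$$\Big\|\sum D_j\theta_{jk}\Big\|_*\le C\Big(\sum2^{-j}z_{jk}^4\Big)^{1/4}.$$

PROOF. We can assume $\sum2^{-j}z_{jk}^4=1$. Let $Z_{jk}$ be the sum of $z_{il}^4$ over those $(i,l)$ for which $i\le j$ and $I^*_{il}$ meets $I^*_{jk}$. Put $\mathcal V_0:=\{Z_{jk}\le1\}$ and $\mathcal V_r:=\{16^{r-1}<Z_{jk}\le16^r\}$ for $r\ge1$.

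Each $\mathcal V_r$ satisfies (3.3) with $K=2^r$. Indeed, given $x$, choose $(j,k)\in\mathcal V_r$ with $x\in I^*_{jk}$ and $j$ maximal, if there is one. The sum in (3.3) at $x$ is then at most $Z_{jk}$.

Let $\Omega_r:=\bigcup_{\mathcal V_r}I^*_{jk}$. Then $|\Omega_0|\le15$. For $r\ge1$ the function $\sum z_{il}^41_{3I^*_{il}}$, where $3I$ is the concentric triple of $I$, exceeds $16^{r-1}$ on $\Omega_r$. Its integral is 24, so $|\Omega_r|\le C16^{-r}$. By Lemma 3, $\mathcal V_r$ contributes at most $C2^r4^{-r}$, which is summable. □

PROOF OF THEOREM 1. Extend $g$ to an even function of period 2, and let $q(h):=\int_{-1}^1|g(x+h)-g(x)|^4dx$. Folding $\mathbb R$ onto $[0,1]$ does not increase distances and makes all of them at most 1. Summing over unit intervals therefore gives

$$\int_{\mathbb R}q(h)|h|^{-3}dh\le CS(g)^4. \tag{4.1}$$

The operator $D_j$ has Fourier multiplier $d(2^{-j}u)$, where $d(u):=2i\sin u\;E\cos(u\xi)$. This function is smooth and has no zeros in $0<|u|\le1$. Let $\varphi$ be smooth and even, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. Then $(\varphi(u)-\varphi(2u))/d(u)$ is the Fourier transform of a real, odd Schwartz function $\rho$.

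Let $G_j$ be the convolution of $g$ with $2^j\rho(2^j\cdot)$. The sum $\sum_{j=0}^JD_jG_j$ is obtained from $g$ by the multiplier $\varphi(2^{-J}u)-\varphi(2u)$, so it converges uniformly to $g$ minus a constant. By lower semicontinuity it is enough to bound $\|\cdot\|_*$ for these sums, restricted to $[0,1]$.

Using dilates of a fixed smooth partition of unity, write $G_j=\sum_k\theta_{jk}$ with $\theta_{jk}$ supported in $I_{jk}$. Only $-3\le k\le2^j+3$ affect $D_jG_j$ on $[0,1]$. Let $z_{jk}$ be the least constants in (3.2). The inequality $\sup_I|v|^4\le C(|I|^{-1}\int_I|v|^4+|I|^3\int_I|v'|^4)$ and periodicity give, for the sum over these $k$,

$$\sum_k2^{-j}z_{jk}^4\le C\sum_{r=0}^32^{j(2-4r)}\int_{-1}^1|G_j^{(r)}|^4\le C\sum_{r=0}^3\int_{\mathbb R}8^j|\rho^{(r)}(2^jh)|\,q(h)\,dh.$$

The second step uses $\int\rho^{(r)}=0$ and Hölder's inequality. Since $\sum_j8^j|\rho^{(r)}(2^jh)|\le C|h|^{-3}$, the theorem follows from (4.1) and Lemma 4. □

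**5. Chaining over monotone functions.** Talagrand's ellipsoid theorem ([19]; [20], Section 4.1) includes the following statement. The ellipsoid $\{u\in\ell^2:\sum_{i\ge1}i^2u_i^2\le1\}$ has partitions $\mathcal P_k$, $k\ge0$, into at most $2^{2^k}$ sets, such that $\sum_k4^k(\operatorname{diam}P_k(u))^2\le C$ for all $u$. Here $P_k(u)$ is the set in $\mathcal P_k$ containing $u$. Expanding in cosines and choosing a point in each set gives:

LEMMA 5. *Let $T$ be a set of functions on $[0,1]$, or on $[0,2]$, whose supremum norms and Lipschitz constants are at most $L$. There are maps $\pi_k:T\to T$, with at most $2^{2^k}$ values, such that $\delta_k(u):=2^k\|u-\pi_ku\|_2$ satisfies $\sum_{k\ge0}\delta_k(u)^2\le CL^2$ for every $u\in T$.*

Let $b=(b_j)_{j\ge1}$ be bounded and nonnegative. Say that a function $f$ on $[0,1]$ is *of type $b$* if $f=\sum_{j\ge1}f_j$, where

$$f_j(0)=f_j(1)=0,\qquad\|f_j\|_\infty\le b_j2^{-j/2},\qquad\operatorname{Lip}(f_j)\le b_j2^{j/2}.$$

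For such $f$, and $|s-t|\le2^{-l}$,

$$|f(s)-f(t)|\le2\cdot2^{-l/2}\sum_j2^{-|j-l|/2}b_j. \tag{5.1}$$

LEMMA 6. *If $f$ is of type $b$, then $\|f\|_*\le C\|b\|_4$. If also $b$ is nonincreasing, then $w(f)\le C\|b\|_{4/3}$.*

PROOF. By (5.1) and Young's convolution inequality, $S(f)\le C\|b\|_4$. So the first assertion follows from Theorem 1.

For the second, complete the graph $x=\phi(t)$ of $\phi\in\mathcal M$ to a monotone curve from $(0,0)$ to $(1,1)$. Write the curve as $x=u_\phi(s)$ with $s=t+x\in[0,2]$. Then $u_\phi$ is 1-Lipschitz. Computing the area between two curves in two ways gives

$$\|\phi-\psi\|_1=\|u_\phi-u_\psi\|_1\le\sqrt2\,\|u_\phi-u_\psi\|_2.$$

Apply Lemma 5 to the functions $u_\phi$, and regard $\pi_k$ and $\delta_k$ as defined on $\mathcal M$.

For $i\ge0$ let $h_i:=\sum_{2^i\le j<2^{i+1}}f_j$, $e_i:=b_{2^i}$ and $Z_i(\phi):=\int h_i\circ\phi\,dW$. These are Stieltjes integrals, and $\|W\|_f\le\sup_\phi\sum_i|Z_i(\phi)|$. By (5.1), $|h_i(s)-h_i(t)|\le Ce_i|s-t|^{1/2}$, so

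$$\|h_i\circ\phi-h_i\circ\psi\|_2\le Ce_i\|u_\phi-u_\psi\|_2^{1/2}. \tag{5.2}$$

We chain $Z_i$ from $k=2^i$ to $k=m:=2^{i+3}$.

At the start of the chain, $\|h_i\|_\infty\le Ce_i2^{-k/2}$ and $\pi_k$ has at most $2^{2^k}$ values. Hence $E\sup_\phi|Z_i(\pi_k\phi)|\le Ce_i$.

At the end, $v:=h_i\circ\phi-h_i\circ\pi_m\phi$ has $\|v\|_2\le Ce_i2^{-m/2}$ and $\|v\|_{(1)}\le2\operatorname{Lip}(h_i)\le Ce_i2^{m/8}$. Let $V$ interpolate $W$ linearly on $2^m$ equal cells. Then

$$\Big|\int v\,dW\Big|\le\|v\|_2\|V'\|_2+\|v\|_{(1)}\|W-V\|_\infty,$$

while $E\|V'\|_2\le2^{m/2}$ and $E\|W-V\|_\infty\le C2^{-m/4}$. So $E\sup_\phi|Z_i(\phi)-Z_i(\pi_m\phi)|\le Ce_i$.

For each $k$, at most $3\cdot2^{3\cdot2^k}$ links $Z_i(\pi_{k+1}\phi)-Z_i(\pi_k\phi)$ occur in these chains. By a union bound there is a variable $\Gamma$ with $E\Gamma\le C$ such that, for all $k$, each link is bounded by $\Gamma2^{k/2}$ times its standard deviation. By (5.2) and Hölder's inequality, the links belonging to any one $\phi$ have absolute sum at most

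$$C\Gamma\sum_ie_i\sum_{k=2^i}^{2^{i+3}}\delta_k(\phi)^{1/2}\le C\Gamma\Big(\sum_i2^ie_i^{4/3}\Big)^{3/4}\Big(\sum_k\delta_k(\phi)^2\Big)^{1/4}.$$

As $b$ is nonincreasing, $\sum2^ie_i^{4/3}\le2\sum b_j^{4/3}$ and $\sum e_i\le C\|b\|_{4/3}$. The lemma follows. □

**6. Lower bounds by duality.** Let $f$ and $g$ be continuous, one of them of bounded variation, with $f(0)=f(1)=0$. The Riemann–Stieltjes sums for $\int f\,dg$ are among the sums defining $\|g\|_f$. So, whenever $w(f)$ and $\|g\|_*$ are finite,

$$\Big|\int_0^1f\,dg\Big|\le\|g\|_f\le w(f)\,\|g\|_*. \tag{6.1}$$

LEMMA 7. *Let $J\ge1$ and $2^J\le n$, and let $f$ interpolate $\alpha_n$ linearly at the multiples of $2^{-J}$. Then $E\|f\|_*\ge cJ^{1/4}$ and $Ew(f)\ge cJ^{3/4}$.*

PROOF. For $1\le j\le J$ let $T_{jk}$ be the tent of height 1 on $[k2^{-j},(k+1)2^{-j}]$, and let $t_{jk}:=\int T_{jk}\,df$. Then $t_{jk}=\int\bar T_{jk}\,d\alpha_n$, where $\bar T_{jk}$ is $T_{jk}$ averaged over the cells of length $2^{-J}$. This function has values in $[0,1]$, integral $2^{-j-1}$ and support of length $2^{-j}$. Hence

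$$2^{-j}/8\le Et_{jk}^2\le2^{-j},\qquad Et_{jk}^4\le3\cdot4^{-j}+2^{-j}/n\le4\cdot4^{-j}.$$

By Hölder's inequality, $E|t_{jk}|\ge c2^{-j/2}$. So the random function

$$g:=\sum_{j=1}^J2^{-j/2}\sum_{k=0}^{2^j-1}\operatorname{sgn}(t_{jk})\,T_{jk}$$

satisfies $E\int g\,df\ge cJ$. It is always of type $b$ with $b_j=2\cdot1_{j\le J}$. By Lemma 6, $w(g)\le CJ^{3/4}$ and $\|g\|_*\le CJ^{1/4}$. Now apply (6.1) first to $\int g\,df$ and then to $\int f\,dg=-\int g\,df$. □

The function $f$ in Lemma 7 is the conditional expectation of $\alpha_n$ given the numbers of observations in the $2^J$ cells.

PROOF OF THEOREM 2. Lemma 1, Theorem 1 and (2.1) give $E\|\alpha_n\|_*\le CE\|X\|_*\le C(\log n)^{1/4}$. The lower bound follows from Jensen's inequality and Lemma 7 with $J=\lfloor\log_2n\rfloor$. Moving one observation changes $\alpha_n$ by a function of total variation at most $2/\sqrt n$. So Lemma 1 and the Efron–Stein inequality bound the variance.

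By (1.4) and Lemma 1, $\|\cdot\|_*$ is not admissible. Hence $\|W\|_*=\infty$ a.s.

Let $g$ be any function with $\|g\|_*=\infty$. Choose sequences $a^{(k)}$ with $w(\{a^{(k)}\})\le2^{-k}$ and $\|g\|_{a^{(k)}}\ge k$, and let $A:=\{a^{(k)}:k\ge1\}$. Then $w(A)\le1$ and $\|g\|_A=\infty$. Moreover

$$E\|\alpha_n-B_n\|_A\le\sum_kE\|\alpha_n-B_n\|_{a^{(k)}}.$$

The $k$th term is at most $7\cdot2^{-k}$ by Lemma 1, and it tends to 0 by (1.1). So the sum tends to 0.

Finally, the space of any admissible seminorm contains almost every Brownian path. It thus contains some $g$ with $\|g\|_*=\infty$, which another admissible seminorm excludes. □

PROOF OF THEOREM 4. Let $b_j:=b(2^{-j})$. The two integral conditions say that $(b_j)\in\ell^4$ and $(b_j)\in\ell^{4/3}$. Each $f\in H_\omega$ is of type $(Kb_j)$ for some $K$, with $f_j$ the difference of its interpolations on $2^j$ and $2^{j-1}$ cells. So both conditions are sufficient, by Lemma 6.

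For the convergence in (b), the tail $\sum_{j>J}f_j$ is of type $(K\min(b_j,b_J))_j$, and this sequence tends to 0 in $\ell^{4/3}$ as $J\to\infty$. By Lemmas 1 and 6, the contribution of the tail to $E\|\alpha_n-B_n\|_f$ is small uniformly in $n$. For any continuous $v$ vanishing at 0 and 1, summation by parts gives

$$\|h\|_v\le\|v\|_{(1)}\|h\|_\infty. \tag{6.2}$$

So the contribution of $\sum_{j\le J}f_j$ tends to 0 by (1.1).

For necessity, given a bounded nonnegative sequence $y$, let

$$f^y(x):=\sum_{j\ge1}y_j2^{-j/2}\sin(2^j\pi x),\qquad g^y(x):=\sum_{j\ge1}y_j2^{-j/2}\big(1-\cos(2^j\pi x)\big).$$

Both are of type $\pi y$, and $\int f^y\,dg^z=\frac\pi2\sum y_jz_j$ if $y$ or $z$ has finite support. The assumptions on $\omega$ and (5.1) show that $f^b,g^b\in H_\omega$.

Taking $y_j:=b_j^31_{j\le J}$ and $z:=b$, we get from (6.1) and Lemma 6

$$\|g^b\|_*\ge c\Big(\sum_{j\le J}b_j^4\Big)^{1/4}.$$

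If $b\notin\ell^4$, then $\|g^b\|_*=\infty$, and the previous proof gives an admissible seminorm infinite at $g^b$. Taking $y:=b$ and $z_j:=b_j^{1/3}1_{j\le J}$ gives in the same way $w(f^b)\ge c(\sum_{j\le J}b_j^{4/3})^{3/4}$. This proves necessity in (b). □

PROOF OF THE LOWER BOUND IN THEOREM 3. Since $ER_n>0$, we can assume that $n$ is large. Take $f$ as in Lemma 7 with $J=\lfloor\frac12\log_2n\rfloor$. Then $E\|f\|_{(1)}\le2^{J/2}\le n^{1/4}$. By (1.1) with $p=4$, we can couple $\beta_n$ with a bridge $B$, independently of $\alpha_n$, so that $E\|\beta_n-B\|_\infty\le Cn^{-1/4}$. Jensen's inequality, (6.2) and Lemmas 1 and 7 give

$$ER_n\ge E\|\beta_n\|_f\ge E\|B\|_f-C\ge cEw(f)-C\ge cJ^{3/4}-C.\qquad\square$$

**7. The Wilcoxon remainder.** Lemma 6 does not give the upper bound in Theorem 3, because the Hölder constants of a random walk are unbounded. We first treat changes of time whose slopes are bounded above and below. The remaining parts of a curve are then absorbed by a scaling argument.

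Let $X$ be as in Section 2 and let $Y$ now be an independent copy. Extend both to $\mathbb R$ so that they are constant to the left of 0 and to the right of 1. Note that $\|X'\|_2$ is the Euclidean norm of the $n$ standard normal variables which define $X$. Fix $L:=10^4$.

LEMMA 8. *Let $T$ be the set of maps $\phi:[0,1]\to[-1,2]$ with all difference quotients in $[1/L,L]$. Then*

$$E\sup_{\phi\in T}\Big|\int_0^1X\circ\phi\,dY\Big|\le C(\log n)^{3/4}.$$

PROO­F. For $j\ge-2$ let $O_j(x):=\sup_{|y-x|\le2^{-j}}|X(y)-X(x)|$ and $H_j:=2^{j/2}\|O_j\|_{L^8[-1,2]}$. Since $X$ is a conditional expectation of Brownian motion, $EH_j\le C$. By the Cauchy–Schwarz inequality,

$$H_j^8\le\int\Big(\int_{x-2^{-j}}^{x+2^{-j}}X'^2\Big)^4dx\le2^{1-j}\|X'\|_2^8.$$

As $H_j$ is a seminorm of $X$, the Gaussian Poincaré inequality gives $\operatorname{Var}H_j\le2^{(1-j)/4}$. Thus $H:=\sup_jH_j$ has $EH\le C$.

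Take distinct $\phi,\psi\in T$, and choose $j$ with $2^{-j-1}<\|\phi-\psi\|_2\le2^{-j}$. Let $Q_0:=\{|\phi-\psi|\le2^{-j}\}$ and $Q_l:=\{2^{l-1-j}<|\phi-\psi|\le2^{l-j}\}$ for $1\le l\le j+2$. These sets cover $[0,1]$, and $|Q_l|\le4^{1-l}$. Hölder's inequality and $\phi'\ge1/L$ give

$$\int_{Q_l}|X\circ\phi-X\circ\psi|^2\le|Q_l|^{3/4}\Big(L\int_{-1}^2O_{j-l}^8\Big)^{1/4}\le CH^22^{-j-l/2}.$$

Summing over $l$, we get $\|X\circ\phi-X\circ\psi\|_2\le CH\|\phi-\psi\|_2^{1/2}$.

Condition on $X$. Each $\int v\,dY$ is normal with variance at most $\|v\|_2^2$. Chain with Lemma 5 from $k=0$ to $m:=\lceil\log_2n\rceil$. The initial term has mean at most $C\|X\|_\infty$. As in Lemma 6, the supremum of the sum of the links has mean at most

$$CH\sup_\phi\sum_{k\le m}\delta_k(\phi)^{1/2}\le CHm^{3/4}.$$

The remainder is at most $CH2^{-m/2}\|Y'\|_2$, and $E\|Y'\|_2\le\sqrt n$. Taking the expectation over $X$ finishes the proof. □

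For closed intervals $I$ and $I'$ let

$$M(I,I'):=\sup\int_I(Y\circ\tau-Y\circ\tilde\tau)\,dX,$$

where $\tau$ and $\tilde\tau$ range over the nondecreasing maps of $I$ into $I'$. This is a seminorm in each of $X$ and $Y$. It increases with $I'$. It also increases with $I$, since $\tau$ and $\tilde\tau$ can both be extended by $\min I'$ on the left and $\max I'$ on the right. Let $\mu:=EM([0,1],[0,1])$, which is finite.

LEMMA 9. *There is a random variable $\Delta$ with $E\Delta\le C(\log n)^{3/4}$ and the following property. For any finitely many nonoverlapping intervals $I_i\subset[0,1]$ and nonoverlapping intervals $I_i'\subset[0,2]$,*

$$\sum_iM(I_i,I_i')\le6\mu\sum_i(|I_i||I_i'|)^{1/2}+\Delta.$$

PROOF. As $Y$ is constant on $[1,2]$, we can assume $I_i'\subset[0,1]$. By Fubini's theorem, each integral defining $M(I,I')$ equals $\int_{I'}v\,dY$, where $v$ does not depend on $Y$ and $|v|\le\operatorname{osc}(X,I)$. Hence

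$$M(I,I')\le\operatorname{osc}(X,I)\int_{I'}|Y'|,\qquad M(I,I')\le\operatorname{osc}(Y,I')\int_I|X'|, \tag{7.1}$$

the second bound being immediate from the definition.

First let $I$ and $I'$ consist of $l$ and $m$ cells of length $1/n$, and write $e(l,m):=EM(I,I')$. Put $q:=\lfloor n/l\rfloor$ and $q':=\lfloor n/m\rfloor$. Condition on every $q$th vertex of $X$ and every $q'$th vertex of $Y$. Jensen's inequality and scaling give $\sqrt{qq'}\,e(l,m)\le e(ql,q'm)\le\mu$. So $e(l,m)\le2\mu(|I||I'|)^{1/2}$.

Given $X$, $M(I,I')$ is a Lipschitz function of the normal variables defining $Y$, with constant $\operatorname{osc}(X,I)|I'|^{1/2}$. By the second bound in (7.1), $E(M(I,I')\mid X)$ is a Lipschitz function of those defining $X$, with constant $C(|I||I'|)^{1/2}$. Apply Gaussian concentration twice, with a union bound over the at most $(n+1)^4$ pairs of grid intervals. For all these pairs we get

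$$M(I,I')\le(2\mu+\Gamma)(|I||I'|)^{1/2}+\Gamma\operatorname{osc}(X,I)|I'|^{1/2}, \tag{7.2}$$

where $E\Gamma^2\le C\log n$. We can also require $|X'|,|Y'|\le\Gamma\sqrt n$.

Now consider the given pairs. Those with $|I_i|<1/n$ have $\int_{I_i}|X'|\le\Gamma|I_i|^{1/2}$. By (7.1) and the Cauchy–Schwarz inequality they contribute at most $\Gamma\|Y\|_{(2)}$. Likewise those with $|I_i'|<1/n$ contribute at most $\Gamma\|X\|_{(2)}$.

For the remaining pairs, enlarge both intervals to the smallest grid intervals containing them. This at most triples their lengths. When the enlarged $I_i$ are listed from left to right, those of even index do not overlap, nor do those of odd index. Summing (7.2), we obtain the assertion with

$$\Delta:=C\Gamma\big(1+\|X\|_{(2)}+\|Y\|_{(2)}\big).$$

The inequality of Garsia, Rodemich and Rumsey [8] gives

$$\operatorname{osc}(X,I)^4\le C|I|\iint_{I\times I}|X(s)-X(t)|^4|s-t|^{-3}\,ds\,dt.$$

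By the Cauchy–Schwarz inequality it follows, as in [6], that $\|X\|_{(2)}\le CS(X)$. So (2.1) gives $E\Delta\le C(\log n)^{1/2+1/4}$. □

PROOF OF THE UPPER BOUND IN THEOREM 3. Symmetrize in each sample, order the samples, and replace the signs by independent standard normal variables $\gamma_i,\gamma_j'$. This gives

$$ER_n\le\frac{2\pi}n\,E\max_{0\le m_1\le\dots\le m_n\le n}\Big|\sum_{i=1}^n\gamma_i\sum_{m_i<j\le n}\gamma_j'\Big|\le2\pi\mu.$$

Let $Z(\tau):=\int_0^1Y\circ\tau\,dX$, so that $\mu\le2E\sup_{\tau\in\mathcal M}|Z(\tau)|$. By dominated convergence it suffices to take continuous polygonal $\tau$ in this supremum. For such a $\tau$ put

$$\tau_1(x):=\max_{0\le y\le x}\{\tau(y)+(x-y)/L\},\qquad\tau_2(x):=\min_{0\le y\le x}\{\tau_1(y)+L(x-y)\}.$$

Both are polygonal with values in $[0,2]$, and the slopes of $\tau_2$ lie in $[1/L,L]$.

If $I$ is the closure of a component of $\{\tau_1>\tau\}$, then $\tau$ and $\tau_1$ both map $I$ into $I':=\tau_1(I)$, and $|I'|=|I|/L$. If $I$ is the closure of a component of $\{\tau_2<\tau_1\}$, then $\tau_1$ and $\tau_2$ both map $I$ into $I':=\tau_1(I)$, and $|I|\le|I'|/L$. So $\sum(|I||I'|)^{1/2}$ is at most $L^{-1/2}$ for the first family and $2L^{-1/2}$ for the second. Lemma 9, applied to each family, gives

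$$|Z(\tau)-Z(\tau_2)|\le18\mu L^{-1/2}+2\Delta.$$

Extend $\tau_2$ to $\mathbb R$ with slope 1, and let $\phi$ be the restriction of its inverse to $[0,1]$. Then $\phi$ belongs to the set $T$ of Lemma 8, and by Fubini's theorem

$$Z(\tau_2)=X(1)Y(1)-\int_0^1X\circ\phi\,dY.$$

Lemmas 8 and 9 now yield $\mu\le0.36\,\mu+C(\log n)^{3/4}$. Since $\mu$ is finite, Theorem 3 is proved. □

## REFERENCES

[1] AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

[2] CIESIELSKI, Z. (1993). Orlicz spaces, spline systems, and Brownian motion. *Constr. Approx.* **9** 191–208.

[3] COIFMAN, R. R., MEYER, Y. and STEIN, E. M. (1985). Some new function spaces and their applications to harmonic analysis. *J. Funct. Anal.* **62** 304–335.

[4] DUDLEY, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20** 1968–1982.

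[5] DUDLEY, R. M. and NORVAIŠA, R. (1999). *Differentiability of Six Operators on Nonsmooth Functions and $p$-Variation. Lecture Notes in Math.* **1703**. Springer.

[6] FRIZ, P. and VICTOIR, N. (2006). A variation embedding theorem and applications. *J. Funct. Anal.* **239** 631–637.

[7] FROSINI, P. and LANDI, C. (2009). Reparametrization invariant norms. *Trans. Amer. Math. Soc.* **361** 407–452.

[8] GARSIA, A. M., RODEMICH, E. and RUMSEY, H., JR. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* **20** 565–578.

[9] HUANG, Y.-C. and DUDLEY, R. M. (2001). Speed of convergence of classical empirical processes in $p$-variation norm. *Ann. Probab.* **29** 1625–1636.

[10] KEMPKA, H., SCHNEIDER, C. and VYBÍRAL, J. (2024). Path regularity of the Brownian motion and the Brownian sheet. *Constr. Approx.* **59** 485–539.

[11] KOZMA, G. and OLEVSKII, A. (1998). Random homeomorphisms and Fourier expansions. *Geom. Funct. Anal.* **8** 1016–1042.

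[12] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer.

[13] LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

[14] LEWKO, A. and LEWKO, M. (2011). An exact asymptotic for the square variation of partial sum processes. arXiv:1106.0783.

[15] MIES, F. (2026). Besov–Orlicz moduli of Brownian motion and polygonal partial sum processes. arXiv:2603.25966.

[16] QIAN, J. (1998). The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.* **26** 1370–1383.

[17] SHOR, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6** 179–200.

[18] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[19] TALAGRAND, M. (1994). Matching theorems and empirical discrepancy computations using majorizing measures. *J. Amer. Math. Soc.* **7** 455–537.

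[20] TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

[21] TAYLOR, S. J. (1972). Exact asymptotic estimates of Brownian path variation. *Duke Math. J.* **39** 219–241.
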